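# Sharp Minimax Regret for High-Dimensional Sparse Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $s$-sparse linear bandits in dimension $d$ with horizon $n$, when the actions admit an exploration distribution with minimum eigenvalue $C_{\min}$. We show that the minimax regret in the data-poor regime is, up to universal constants,
$$\min\big\{n,\ C_{\min}^{-1/3}s^{2/3}n^{2/3}\log^{1/3}(d/s)\big\}.$$
Earlier lower bounds lack the logarithm, and either lose a power of $s$ or need a polynomially larger dimension. For $s>12\log^*(d/s)$, ours holds as soon as $d$ exceeds, by a factor $\log^*(d/s)$, the dimension at which this rate crosses $\sqrt{sdn}$. For every $s\ge2$ and in every data regime, we also prove a lower bound of order $\min\{n,\sqrt{sdn},C_{\min}^{-1/3}s^{2/3}n^{2/3}\}$, which is tight up to logarithms. The main new tool is a hard instance in which well-conditioned exploration reveals much about the parameter but little about the optimal action.

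## 1 Introduction

In a sparse linear bandit, the mean reward of an action is the inner product of its feature vector with an unknown vector that has at most $s$ nonzero entries. On arbitrary action sets the minimax regret is $\sqrt{sdn}$ up to logarithms (Abbasi-Yadkori et al., 2012; Lattimore and Szepesvári, 2020). This guarantee is vacuous when the dimension exceeds the horizon.

Hao, Lattimore and Wang (2020) showed that more is possible when some distribution on the actions has a second-moment matrix with large minimum eigenvalue $C_{\min}$. Regret of order $n^{2/3}$ is then achievable with only logarithmic dependence on $d$. Their main theorem is the lower bound $\Omega(\min\{C_{\min}^{-1/3}s^{1/3}n^{2/3},\sqrt{dn}\})$. Jang, Zhang and Jun (2022) raised $s^{1/3}$ to $s^{2/3}$ when $d\gtrsim C_{\min}^{-2/3}s^{4/3}n^{1/3}$, and matched this rate up to logarithms.

These results leave three gaps. First, the two upper bounds cross near $d=C_{\min}^{-2/3}(sn)^{1/3}$, a factor $s$ below the range covered by Jang et al. Second, Hao et al. asked how the lower bound depends on $C_{\min}$ in the data-rich regime. Third, the $n^{2/3}$ upper bounds grow with $\log d$ while the lower bounds do not, so their ratio is unbounded as $d$ grows.

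**Contributions.** Our main result, Theorem 3.2, addresses all three gaps.

Part (a) gives the correct polynomial dependence on $n,d,s$ and $C_{\min}$ in all regimes. At the crossing point it improves both earlier bounds by a factor $\sqrt s$. In the data-rich regime it gives $\Omega(\min\{n,\sqrt{sdn}\})$ even when $C_{\min}=1$. Well inside the data-poor regime it also gives the factor $\log^{1/3}(d/s)$.

Part (b) shows that this factor persists almost all the way to the crossing point. Its proof needs a new construction, in which the large coordinates of the parameter determine the optimal action only through a code that exploration cannot read.

Finally, an explore-then-commit algorithm matches the lower bound up to a universal constant (Corollary 4.2).

*Table 1. Regret bounds for a fixed action set. Here $C=C_{\min}$, $L=\max\{1,\log(d/s)\}$, $L^*=\log^*(d/s)$ and $\rho=C^2d^3/(sn)$. The minimum with $n$ is omitted.*

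| Upper bound | Regret | Conditions |
|---|---|---|
| Abbasi-Yadkori et al. (2012) | $\tilde O(\sqrt{sdn})$ | |
| Hao et al. (2020) | $\tilde O(C^{-2/3}(sn)^{2/3})$ | |
| Jang et al. (2022) | $\tilde O(C^{-1/3}(sn)^{2/3})$ | |
| Schwartz et al. (2025) | $O(C^{-1/3}(sn)^{2/3}\log^{1/3}(edn/s))$ | sparse optimal actions |
| Theorem 4.1 | $O(C^{-1/3}(sn)^{2/3}L^{1/3})$ | |
| **Lower bound** | | |
| Multi-task bandits | $\Omega(\sqrt{sdn})$ | no control of $C$ |
| Hao et al. (2020) | $\Omega(\min\{\sqrt{dn},\ C^{-1/3}s^{1/3}n^{2/3}\})$ | |
| Jang et al. (2022) | $\Omega(C^{-1/3}(sn)^{2/3})$ | $\rho\gtrsim s^3$ |
| Theorem 3.2(a) | $\Omega(\min\{\sqrt{sdn},\ C^{-1/3}(sn)^{2/3}\log^{1/3}(e+\rho)\})$ | $s\ge2$ |
| Theorem 3.2(b) | $\Omega(\min\{\sqrt{sdn/L^*},\ C^{-1/3}(sn)^{2/3}L^{1/3}\})$ | $s>12L^*$ |

**Related work.** Our instances use the costly informative actions of Hao et al. (2020) and the multi-task construction of Lattimore and Szepesvári (2020, Section 24.3). Hao, Lattimore and Qin (2022) combined these two ingredients in a contextual problem, to bound the regret of one particular algorithm from below. The lower bound of Jang et al. (2022, Theorem 5) is proved by symmetrizing the learner.

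On the algorithmic side, information-directed sampling adapts to both regimes up to logarithms when optimal actions are sparse. This was shown for Bayesian regret by Hao, Lattimore and Deng (2021), and for worst-case regret by Schwartz et al. (2025). Our algorithm is a modification of PopArt (Jang et al., 2022). Models with randomly drawn contexts, such as that of Bastani and Bayati (2020), have different rates and are not considered here.

Part (b) also borrows ideas from outside bandit theory. Hiding a message as a random member of a class is the basis of wiretap coding (Wyner, 1975), and our classes are small-bias sets (Naor and Naor, 1993). Girish, Tal and Wu (2021) used martingales to control the Fourier coefficients of parity and noisy decision trees, and Lemma B.2 is in that spirit. Our hashing step resembles the count sketch (Charikar et al., 2002), with repeated correction of the residual as in the golfing scheme of Gross (2011).

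## 2 Problem setting

The learner knows the horizon $n$, the sparsity $s$ and a compact action set $\mathcal A\subset[-1,1]^d$. In round $t$ it selects $A_t\in\mathcal A$ and observes
$$Y_t=\langle A_t,\theta\rangle+\eta_t,$$
where the $\eta_t$ are independent standard Gaussians. The unknown parameter lies in
$$\Theta_s(\mathcal A)=\Big\{\theta\in\mathbb R^d:\ \|\theta\|_0\le s,\ \max_{x\in\mathcal A}|\langle x,\theta\rangle|\le1\Big\}.$$
The regret of a policy is
$$R_\theta(n)=n\max_{x\in\mathcal A}\langle x,\theta\rangle-\mathbb E\sum_{t=1}^n\langle A_t,\theta\rangle .$$

**Notation.** The symbols $\lesssim$ and $\asymp$ hide universal constants, and $[m]=\{1,\dots,m\}$. Let $\ell(x)=\max\{1,\log x\}$, and let $\ell^{(r)}$ be its $r$-fold iterate. We write
$$L_r=\ell^{(r)}(d/s),\qquad L=L_1,\qquad L^*=\log^*(d/s)=\min\{r\ge1:L_r=1\}.$$
The characters of a finite vector space $G$ over $\mathbb F_2$ are $\chi_z(v)=(-1)^{\langle z,v\rangle}$ for $z\in G$. For nonempty $S\subset G$,
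$$\operatorname{bias}(S)=\max_{z\ne0}\Big|\frac1{|S|}\sum_{v\in S}\chi_z(v)\Big|.$$

## 3 Minimax lower bound

We measure conditioning as in Hao et al. (2020).

**Definition 3.1.** Let $C_{\min}(\mathcal A)=\max_\mu\sigma_{\min}(\mathbb E_{A\sim\mu}[AA^\top])$, where $\mu$ ranges over distributions on $\mathcal A$ and $\sigma_{\min}$ is the least eigenvalue. For $0<\kappa\le1$, the minimax regret is
$$R^*(n,d,s,\kappa)=\sup_{\mathcal A:\,C_{\min}(\mathcal A)\ge\kappa^2}\ \inf_{\text{policies}}\ \sup_{\theta\in\Theta_s(\mathcal A)}R_\theta(n).$$

Since $\mathcal A\subset[-1,1]^d$, we always have $C_{\min}(\mathcal A)\le1$. We put $\rho=\kappa^4d^3/(sn)$, so that $\sqrt{sdn}=\kappa^{-2/3}(sn)^{2/3}$ exactly when $\rho=1$.

**Theorem 3.2.** *There is a universal constant $c_0>0$ with the following property. Let $n\ge1$, $d\ge2^{15}$, $2\le s\le d$ and $0<\kappa\le1$. Let $\Phi$ be either*
$$\Phi=\min\Big\{n,\ \sqrt{sdn},\ \Big(\frac{s^2n^2\log(e+\rho)}{\kappa^2}\Big)^{1/3}\Big\},\tag{a}$$
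*or, for any integer $r$ with $1\le r\le L^*$ and $12r<s$,*
$$\Phi=\min\Big\{n,\ \sqrt{\frac{sdn}r},\ \Big(\frac{s^2n^2}{\kappa^2}\cdot\frac L{L_r}\Big)^{1/3}\Big\}.\tag{b}$$
*Then there is a finite set $\mathcal A\subset[-1,1]^d$ with $C_{\min}(\mathcal A)=\kappa^2$ such that, for every policy, some $s$-sparse $\theta$ with $\|\theta\|_1\le1$ satisfies $R_\theta(n)\ge c_0\Phi$. In particular, $R^*(n,d,s,\kappa)\ge c_0\Phi$.*

For $\rho\le1$, part (a) equals $\min\{n,\sqrt{sdn}\}$ whatever the value of $\kappa$. To compare with earlier work, take $\kappa=1$ and $d=(sn)^{1/3}$. The bound of Hao et al. is then of order $s^{1/6}n^{2/3}$. So is the bound of Jang et al., applied with the largest sparsity it permits. Part (a) gives $s^{2/3}n^{2/3}$.

In part (b), the choice $r=L^*$ makes $L_r=1$ and yields the full logarithm.

**Remark 3.3.** Informally, part (b) must overcome the following obstacle. Exploration at signal-to-noise ratio $\lambda$ per coordinate discards all but an $e^{-\Omega(\lambda)}$ fraction of the irrelevant coordinates. In the plain multi-task instance, $\lambda\asymp\log(e+\rho)$ leaves few enough candidates to test directly, which explains the logarithm in (a). In (b) the learner can still shorten the list of candidates for each large coordinate. We arrange that the shorter list says almost nothing about which action is best.

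**Proof of Theorem 3.2.** We give the construction and the choice of parameters here. Two claims are proved in Appendix A.

**Step 1: construct a hard instance from an encoding.** An *encoding* has slots $j=0,\dots,J$. Slot $j$ has a finite $\mathbb F_2$-vector space $G_j$ and a weight $\gamma_j>0$. The encoding also specifies:

- a set of items $W\subset G_0$;
- nonempty sets $S_j(w)\subset G_j$ for $w\in W$, with $S_0(w)=\{w\}$;
- functions $u_{a,j}:G_j\to[-1,1]$ for $a\in W$.

We require that, for all $a,w\in W$,
$$\sum_{j=0}^J\gamma_j\,u_{a,j}(v_j)=\mathbf 1\{a=w\}\qquad\text{whenever }v_j\in S_j(w)\text{ for every }j.\tag{1}$$
Write $k=|W|$, $D=\sum_{j=0}^J|G_j|$ and $\delta_j=\max_w\operatorname{bias}(S_j(w))$.

Fix an encoding, a gap $\Delta>0$, and a number of blocks $M\ge1$ with
$$MD\le d-2,\qquad M(J+1)\le s-1.\tag{2}$$
Index the first $MD$ coordinates by triples $(m,j,v)$ with $m\in[M]$, $0\le j\le J$ and $v\in G_j$. Call coordinates $MD+1,\dots,d-1$ spare. There is at least one spare coordinate. The action set is $\mathcal A=\mathcal S\cup\mathcal H$, defined as follows.

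- The low-regret set $\mathcal S$ has one action $x(a)$ for each $a\in W^M$. Its entry at $(m,j,v)$ is $u_{a_m,j}(v)$, and its other entries are zero.
- The informative set $\mathcal H$ consists of all vectors with entry $\kappa\sigma_{mj}\chi_{z_{mj}}(v)$ at $(m,j,v)$, entries $\pm\kappa$ at the spare coordinates, and last entry $1$. The signs $\sigma_{mj}\in\{\pm1\}$ and the frequencies $z_{mj}\in G_j$ are arbitrary.

By orthogonality of characters, the uniform distribution on $\mathcal H$ has second-moment matrix $\operatorname{diag}(\kappa^2,\dots,\kappa^2,1)$. A spare coordinate is at most $\kappa$ in absolute value on all of $\mathcal A$. Hence $C_{\min}(\mathcal A)=\kappa^2$.

The parameter is random. Independently for each block $m$, draw $w_m$ uniformly from $W$. Then draw $v_{mj}$ uniformly from $S_j(w_m)$, independently over $j$. Set
$$\theta_{(m,j,v_{mj})}=\Delta\gamma_j,\qquad\theta_d=-\tfrac12,$$
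and set all other entries to zero. By (2), $\theta$ is $s$-sparse. By (1),
$$\langle x(a),\theta\rangle=\Delta\sum_{m=1}^M\mathbf 1\{a_m=w_m\}.\tag{3}$$

**Step 2: bound the regret of the instance.** Let $\lambda=\kappa^2nM\Delta^3$. A learner can afford about $nM\Delta$ informative rounds, and in these rounds slot $j$ has total signal-to-noise ratio $\lambda\gamma_j^2$.

**Claim 3.4.** *Suppose that, for some even integers $p_1,\dots,p_J\ge2$,*
$$M\Delta\sum_{j=0}^J\gamma_j\le\frac14,\tag{C1}$$
$$\max\{2,n\Delta^2\}\,e^{\lambda\gamma_0^2}\le\frac k{44},\tag{C2}$$
$$\sum_{j=1}^J\delta_j\,|G_j|^{1/p_j}\,e^{p_j\lambda\gamma_j^2/2}\le\frac12.\tag{C3}$$
*Then $\|\theta\|_1\le1$, and every policy has regret at least $nM\Delta/16$ on average over $\theta$.*

Condition (C3) ensures that slots $1,\dots,J$ leak little about $w_m$. Condition (C2) ensures that slot $0$ and the low-regret actions do not suffice to find it.

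**Step 3: construct an encoding that hides the item.** Slot $0$ is unprotected, so its weight must be small. The next claim achieves this with few slots, and at most doubles the dimension.

**Claim 3.5.** *There are universal constants $b_0,c_1>0$ such that, for all integers $b\ge b_0$ and $1\le r\le b$, there is an encoding with*
$$k\ge2^{b-1},\qquad D\le2^{b+1},\qquad J+1\le12r,\qquad\sum_{j=0}^J\gamma_j\le9.$$
*Moreover, this encoding satisfies $\lambda\gamma_0^2\le1$ and (C3) whenever $\lambda\le c_1r^2b/\ell^{(r)}(2^b)$.*

**Step 4: conclusion.** Let $\varepsilon\in(0,1/2]$ be a sufficiently small universal constant.

*Part (a).* Take $M=\min\{s-1,\lfloor(d-2)/2^{14}\rfloor\}$, so that $M\ge s/2^{16}$. Let $k$ be the largest power of two with $kM\le d-2$. Then $k\ge\max\{2^{14},d/(4s)\}$. Use the trivial encoding with $J=0$, $W=G_0$, $|G_0|=k$, $\gamma_0=1$ and $u_{a,0}(v)=\mathbf 1\{v=a\}$. Set $\Delta=\varepsilon\Phi/(ns)$.

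Condition (2) holds, (C3) is empty, and (C1) follows from $\Phi\le n$. The first and third terms in (a) give
$$\lambda\le\frac{\varepsilon^3\kappa^2\Phi^3}{n^2s^2}\le\varepsilon^3\min\Big\{\frac{\kappa^2n}{s^2},\ \log(e+\rho)\Big\}.$$
Either $\kappa^2n/s^2\le1$, or $\rho\le(d/s)^3\le64k^3$. In both cases $\lambda\le4\varepsilon^3\log k\le\frac12\log k$. Therefore $2e^\lambda\le2\sqrt k\le k/44$.

The second and third terms in (a) give
$$n\Delta^2e^\lambda\le\varepsilon^2\,\frac ds\cdot\min\Big\{1,\Big(\frac{\log^2(e+\rho)}\rho\Big)^{1/3}\Big\}(e+\rho)^{1/8}.$$
The factor depending on $\rho$ is bounded on $(0,\infty)$, and $d/s\le4k$. So (C2) holds for small $\varepsilon$. Claim 3.4 gives regret at least $2^{-20}\varepsilon\Phi$.

*Part (b).* If $d/s$ is below a universal constant, then so is $L$, and (b) follows from (a). We may therefore assume that $d/s$ is large.

Take $M=\lfloor(s-1)/(12r)\rfloor$, so that $s/(24r)\le M\le s/(12r)$. Let $b$ be the largest integer with $2^{b+1}M\le d-2$. Since $r\le L^*$ and $d/s$ is large,
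$$\frac{rd}s\le2^b\le\frac{12rd}s\le\Big(\frac ds\Big)^2,\qquad b\ge\max\{b_0,L,r\}.$$
The inequalities $\ell(x^2)\le2\ell(x)$ and $\ell(2x)\le2\ell(x)$ imply $\ell^{(r)}(2^b)\le2L_r$.

Use the encoding of Claim 3.5, which satisfies (2), and set $\Delta=\varepsilon\Phi/(nM)$. The three terms in (b) give, in order,
$$M\Delta\le\varepsilon,\qquad n\Delta^2\le576\varepsilon^2\frac{rd}s\le1152\varepsilon^2k,\qquad\lambda\le576\varepsilon^3\frac{r^2L}{L_r}\le1152\varepsilon^3\frac{r^2b}{\ell^{(r)}(2^b)}.$$
For small $\varepsilon$, the first inequality gives (C1), and the third gives (C3) and $\lambda\gamma_0^2\le1$. The second then gives (C2), because $k$ is large. Claim 3.4 gives regret at least $\varepsilon\Phi/16$. ∎

## 4 Matching upper bound

To match the logarithm, we need an estimator whose expected $\ell_1$ error scales with $\sqrt{\log(d/s)}$. We use the one-sample estimates of PopArt (Jang et al., 2022) with two changes. Clipping replaces Catoni's estimator. The threshold is lowered so that some false positives survive, as is classical for sparse normal means (Donoho and Johnstone, 1994).

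Let $\mu$ be a distribution on $\mathcal A$ for which $Q=\mathbb E_{A\sim\mu}[AA^\top]$ is invertible. Put
$$H^2=\max_j(Q^{-1})_{jj},\qquad U=(s^2n^2H^2L)^{1/3}.$$

> **Algorithm 1: explore, threshold and commit.**
>
> 1. Set $n_1=\min\{n,\lceil U\rceil\}$, $\alpha=\sqrt{2H^2L/n_1}$ and $B=2H^2/\alpha$.
> 2. For $t\le n_1$, draw $A_t\sim\mu$ independently and form $X_t=Q^{-1}A_tY_t$.
> 3. Clip every coordinate of every $X_t$ to $[-B,B]$, and let $\bar X$ be the average of the clipped vectors.
> 4. Set $\hat\theta_j=\operatorname{sign}(\bar X_j)(|\bar X_j|-3\alpha)_+$ for each $j$.
> 5. In all remaining rounds, play a maximizer of $\langle x,\hat\theta\rangle$ over $\mathcal A$.

**Theorem 4.1.** *For every $n\ge1$ and $\theta\in\Theta_s(\mathcal A)$, Algorithm 1 satisfies $R_\theta(n)\le24\min\{n,U\}$. If $\mu$ attains the maximum in Definition 3.1, then $H^2\le1/C_{\min}(\mathcal A)$.*

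The proof is in Appendix A.3. Combining the two theorems determines the minimax regret.

**Corollary 4.2.** *Let $d\ge2^{15}$, $2\le s\le d$, and*
$$\Psi=\min\big\{n,\ \kappa^{-2/3}s^{2/3}n^{2/3}L^{1/3}\big\}.$$
*Then $R^*(n,d,s,\kappa)\asymp\Psi$ under either of the following conditions:*

1. *$n\le\kappa^4d^2$;*
2. *$s>12L^*$ and $\Psi\le\sqrt{sdn/L^*}$.*

*If $s>12L^*$ and only $\Psi\le\sqrt{sdn}$ is assumed, then $\Psi/\sqrt{L^*}\lesssim R^*(n,d,s,\kappa)\lesssim\Psi$.*

*Proof.* Theorem 4.1 gives $R^*\le24\Psi$. Under condition 1, $\rho\ge d/s\ge1$. Hence $\log(e+\rho)\ge L$ and $\log^2(e+\rho)\lesssim\rho$, so every term in (a) is $\gtrsim\Psi$. The other two statements follow from (b) with $r=L^*$. ∎

**Remark 4.3.** Suppose $s>12L^*$. Condition 2 then holds for every $\kappa$ when $d\ge n$, which is the data-poor regime of Hao et al. (2020). It also holds whenever $d\ge L^*(snL^2/\kappa^4)^{1/3}$. Without the factor $L^*$, this is exactly the condition that the second term of $\Psi$ is at most $\sqrt{sdn}$.

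**Remark 4.4.** Our hard instances satisfy $\|\theta\|_1\le1$. On this class, combine Theorems 3.2(a) and 4.1 with the $\tilde O(\sqrt{sdn})$ bound of Abbasi-Yadkori et al. (2012). Throughout the range of Theorem 3.2, the minimax regret is then $\min\{n,\sqrt{sdn},\kappa^{-2/3}(sn)^{2/3}\}$ up to logarithmic factors.

## 5 Discussion

Dimension-free regret is impossible for sparse linear bandits, even when $C_{\min}=1$. In the data-poor regime the exact cost of the dimension is $\log^{1/3}(d/s)$, and explore-then-commit is optimal up to a constant. In the data-rich regime, good conditioning does not remove the $\sqrt{sdn}$ lower bound.

Our results have three limitations.

- For $s>12L^*$, a gap of at most $\sqrt{L^*}$ remains when $d$ exceeds the crossing point by a factor less than $L^*$.
- For $s\le12L^*$, part (b) is available only with fewer levels, if at all, so the logarithmic factor near the crossing point is not determined.
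- The constants are not optimized, and the constant obtained for (b) is extremely small.

An encoding with $O(1)$ slots that tolerates $\lambda\asymp b$ would remove the factor $L^*$. We do not know whether one exists.

## A Proofs of the claims and of the upper bound

This appendix proves Claims 3.4 and 3.5 and Theorem 4.1. The three lemmas used along the way are proved in Appendix B.

### A.1 Proof of Claim 3.4

By (C1), $\|\theta\|_1\le3/4$, and every action in $\mathcal H$ has mean at most $-1/4$. By (3), the optimal mean is $M\Delta$. Since we bound an average over $\theta$, we may condition on the learner's random seed and assume that its policy $\pi$ is deterministic.

**Step 1: limit the informative rounds.** Let $N_{\mathcal H}$ count the plays in $\mathcal H$. Let $N_m$ count the plays of actions $x(a)$ with $a_m=w_m$. The sum of the gaps of the played actions is at least
$$\tfrac14N_{\mathcal H}+\Delta\sum_{m=1}^M(n-N_m).$$

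Let $\pi'$ follow $\pi$ until the next action would make $N_{\mathcal H}>nM\Delta$. From that round on, $\pi'$ plays a fixed action of $\mathcal S$. Run both policies with the same noise, and let $N_m'$ be the counts of $\pi'$.

If no switch occurs, then $N'_m=N_m$. If a switch occurs, then $\pi$ has $N_{\mathcal H}>nM\Delta\ge\Delta\sum_m(n-N_m')$. Hence the average regret of $\pi$ is at least
$$\frac\Delta4\sum_{m=1}^M\mathbb E[n-N'_m].\tag{4}$$

Put $n_0=\lceil\min\{n/2,\Delta^{-2}\}\rceil$. We will show that $\mathbb P(N_m'\ge n_0)\le1/2$ for each $m$. Since $n_0-1<n/2$, this gives $\mathbb E[n-N_m']\ge n/4$, and (4) proves the claim.

Fix $m$, and condition on the parameters of all other blocks. All laws below are laws of the history under $\pi'$. For $w\in W$, let $\mathcal D_w$ be the event that actions $x(a)$ with $a_m=w$ are played at least $n_0$ times.

**Step 2: decouple slots $1,\dots,J$ from the item.** Take $w\in W$ and an arbitrary $v=(v_1,\dots,v_J)\in G_1\times\dots\times G_J$. Let $\mathbb P_{w,v}$ be the law in the Gaussian environment where block $m$ contributes
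$$\Delta\mathbf 1\{a_m=w\}\quad\text{on }\mathcal S,\qquad\kappa\Delta\Big(\gamma_0\sigma_{m0}\chi_{z_{m0}}(w)+\sum_{j=1}^J\gamma_j\sigma_{mj}\chi_{z_{mj}}(v_j)\Big)\quad\text{on }\mathcal H\tag{5}$$
to the mean reward. All other contributions are unchanged. This auxiliary environment need not be linear, but it agrees with the true one when $v_j\in S_j(w)$ for all $j$.

Let $\mathbb P_w$ be the mixture of these laws with $v$ uniform on $\prod_{j\ge1}S_j(w)$. This is the true law given $w_m=w$. Let $\tilde{\mathbb P}_w$ be the mixture with $v$ uniform on $\prod_{j\ge1}G_j$.

Pass from $\mathbb P_w$ to $\tilde{\mathbb P}_w$ by changing the distribution of one $v_j$ at a time. Given the other entries of $v$, the environment depends on $v_j$ only through the term $\kappa\Delta\gamma_j\sigma_{mj}\chi_{z_{mj}}(v_j)$. This term is present in at most $nM\Delta$ rounds, so Lemma B.2 applies with $\Lambda=\lambda\gamma_j^2$. Convexity of total variation, the triangle inequality and (C3) give
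$$\operatorname{TV}(\mathbb P_w,\tilde{\mathbb P}_w)\le\tfrac14.\tag{6}$$

**Step 3: remove the remaining dependence on the item.** Fix $v$. Let $\mathbb Q_v$ be the law obtained by deleting the two terms of (5) that involve $w$.

Modify the environment of $\mathbb P_{w,v}$ so that the bonus $\Delta\mathbf 1\{a_m=w\}$ is paid only the first $n_0-1$ times it is due. This does not change the probability of $\mathcal D_w$, because the $n_0$-th such action is chosen before its reward is seen.

Along any history, the squared differences between the means in the modified environment and in that of $\mathbb Q_v$ sum to at most
$$(n_0-1)\Delta^2+\lambda\gamma_0^2\le1+\lambda\gamma_0^2.$$
Lemma B.1 therefore gives $\mathbb P_{w,v}(\mathcal D_w)^2\le e^{1+\lambda\gamma_0^2}\,\mathbb Q_v(\mathcal D_w)$.

On every history, $\sum_w\mathbf 1\{\mathcal D_w\}\le n/n_0\le\max\{2,n\Delta^2\}$. By Jensen's inequality and (C2),
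$$\frac1k\sum_{w\in W}\mathbb P_{w,v}(\mathcal D_w)\le\Big(\frac{e^{1+\lambda\gamma_0^2}\max\{2,n\Delta^2\}}k\Big)^{1/2}\le\sqrt{\frac e{44}}<\frac14.$$
Average over $v$ uniform on $\prod_{j\ge1}G_j$ and apply (6). This gives $\frac1k\sum_w\mathbb P_w(\mathcal D_w)\le1/2$, which is the required bound on $\mathbb P(N_m'\ge n_0)$. ∎

### A.2 Proof of Claim 3.5

Put $K=2^b$, $G_0=\mathbb F_2^b$ and $T=\lceil2\log_2b\rceil$. Below, "for large $b$" refers to a universal threshold, and these thresholds define $b_0$.

We will write $\mathbf 1\{a=w\}$ as a sum of functions of hashes of $w$, plus a residual. The residual is halved in each of $T$ steps. The steps are grouped into levels, and all steps of a level share four hash functions.

**Step 1: choose the levels.** Start a list with $T$, and extend it by repeatedly applying $\tau\mapsto\lceil4\log_2\tau\rceil$. Stop when the list has $r$ terms or its last term is at most $30$. The map strictly decreases integers above $30$. Sorting the list and adding $\tau_0=0$ therefore gives
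$$0=\tau_0<\tau_1<\dots<\tau_{r'}=T,\qquad r'\le r,\qquad2^{-\tau_{l-1}}\le\tau_l^{-4}\quad(l\ge2).\tag{7}$$

For large $b$, we have $T\le30\,\ell^{(2)}(K)$. If $\tau\le30x$ with $x\ge1$, then $\lceil4\log_2\tau\rceil\le21+6\ell(x)\le30\ell(x)$. So under either stopping rule, $\tau_1\le30\,\ell^{(r+1)}(K)$. Since $\ell(x)^4\le5x$ for $x\ge1$,
$$\tau_1^4\le5\cdot30^4\,\ell^{(r)}(K).\tag{8}$$

Level $l$ consists of the steps $i$ with $\tau_{l-1}<i\le\tau_l$. Let $\beta_l=\lfloor b/(32\tau_l^2)\rfloor$. For large $b$, we have $\beta_l\ge b/(64\tau_l^2)$ for all $l$.

For each level $l$, draw four uniformly random functions $h_{l,1},\dots,h_{l,4}:G_0\to\mathbb F_2^{b-2\beta_l}$, all independently. Hash functions are distinguished by their indices. For a step $i$ of level $l$, put
$$\Gamma_i=\{h_{l,1},h_{l,2}\}\ \text{ if $i$ is odd},\qquad\Gamma_i=\{h_{l,3},h_{l,4}\}\ \text{ if $i$ is even}.$$
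Thus consecutive steps never share a hash function.

**Step 2: a telescoping identity.** Fix $a\in G_0$. A *chain* of length $i$ is a sequence $a=w_0,h_1,w_1,\dots,h_i,w_i$ such that, for each $q\in[i]$,
$$h_q\in\Gamma_q,\qquad w_q\in G_0\setminus\{w_{q-1}\},\qquad h_q(w_q)=h_q(w_{q-1}).$$
Let $P_i(w)$ count the chains of length $i$ that end at $w$, so $P_0(w)=\mathbf 1\{a=w\}$. For $h\in\Gamma_i$, let
$$B_{i,h}(y)=\sum_{w':\,h(w')=y}P_{i-1}(w').$$
Separating the term $w'=w$ gives
$$\sum_{h\in\Gamma_i}B_{i,h}(h(w))=P_i(w)+2P_{i-1}(w).\tag{9}$$
Multiply (9) by $(-1/2)^i$ and sum over $i\in[T]$. The right side telescopes, and we obtain
$$\mathbf 1\{a=w\}=(-\tfrac12)^TP_T(w)+\sum_hU_{a,h}(h(w)),\qquad U_{a,h}=-\sum_{i:\,h\in\Gamma_i}(-\tfrac12)^iB_{i,h}.\tag{10}$$
The sum over $h$ runs over all $4r'$ hash functions.

Call $a$ *good* if $B_{i,h}(y)\le1$ for all $i\in[T]$, $h\in\Gamma_i$ and $y$. For good $a$, equation (9) and a geometric sum give
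$$P_T\le2,\qquad|U_{a,h}|\le2^{-\tau_{l-1}}\quad\text{for $h$ of level $l$}.\tag{11}$$

**Step 3: at least half of the points are good.** Consider the bipartite graph whose vertices are the points $w\in G_0$ and the buckets $(h,y)$. Join $w$ to $(h,y)$ when $h(w)=y$.

Suppose $a$ is not good. Then for some $i$ and $h\in\Gamma_i$, two distinct chains of length $i-1$ end in the same bucket $(h,y)$. They define two distinct walks in the graph from $a$ to $(h,y)$, each with $2i$ vertex positions. Neither walk backtracks, because consecutive points differ and consecutive hash functions differ. In a tree, the non-backtracking walk between two vertices is unique. So the union of the two walks is connected and contains a cycle, and it has at least as many edges as vertices.

The *shape* of this pair of walks records $i$, the hash function at each bucket position, and which of the $4i$ positions coincide. It determines the union as an abstract graph. The number of shapes is at most
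$$T\cdot4^T(4T)^{4T}\le(8T)^{4T}.$$

Fix such a shape, and suppose it has $I$ points other than $a$. For each of its buckets $o$, let $\deg o$ be the degree of $o$ in the union, and let $N_o$ be the size of the codomain of its hash function. The comparison of edges with vertices says that
$$\sum_o(\deg o-1)\ge I+1.$$

There are at most $K^I\prod_oN_o$ ways to assign distinct actual vertices to the shape. Each edge then prescribes one value $h(w)$. Distinct edges either prescribe independent values or contradict each other. So all edges are present with probability at most $\prod_oN_o^{-\deg o}$. The probability that the shape occurs is therefore at most
$$K^I\prod_oN_o^{-(\deg o-1)}\le K^{-1}\prod_o(K/N_o)^{\deg o-1}.$$

Each visit to a bucket adds at most $2$ to its degree, and each step accounts for at most two visits, one per walk. A bucket visited at step $q$ of level $l$ has $K/N_o=2^{2\beta_l}\le K^{1/(16q^2)}$. Hence the last display is at most
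$$K^{-1}\prod_{q\ge1}K^{1/(4q^2)}=K^{-1+\pi^2/24}\le K^{-1/2}.$$

Thus $a$ fails to be good with probability at most $(8T)^{4T}2^{-b/2}$, which is at most $1/2$ for large $b$. Fix hash functions for which at least $K/2$ points are good, and let $W$ be the set of good points.

**Step 4: define the slots.** For slot $0$, take $\gamma_0=2^{1-T}$ and $u_{a,0}=(-1)^TP_T/2$, where $P_T$ counts chains from $a$.

For level $l$, Lemma B.3 partitions $\mathbb F_2^{\beta_l}\times\mathbb F_2^{b-2\beta_l}$ into classes $S^l_y$, indexed by $y\in\mathbb F_2^{b-2\beta_l}$. Each class has bias at most $2\sqrt b\,2^{-\beta_l/2}$. Give each hash function $h$ of level $l$ a total of $q_l=\lceil r/l^2\rceil$ slots. For each such slot $j$, set
$$G_j=\mathbb F_2^{\beta_l}\times\mathbb F_2^{b-2\beta_l},\qquad S_j(w)=S^l_{h(w)},\qquad\gamma_j=\frac{2^{-\tau_{l-1}}}{q_l},$$
and let $u_{a,j}$ equal $2^{\tau_{l-1}}U_{a,h}(y)$ on the class $S^l_y$.

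By (11), all the functions $u_{a,j}$ take values in $[-1,1]$. Identity (10) is exactly the requirement (1). Furthermore,
$$J\le4\Big(\frac{\pi^2r}6+r'\Big)\le11r,\qquad\sum_{j=0}^J\gamma_j\le1+4\sum_l2^{-\tau_{l-1}}\le9.$$
Since $r\le b$, we also have $D\le K\big(1+11b\,2^{-b/(64T^2)}\big)\le2K$ for large $b$.

**Step 5: verify the conditions on $\lambda$.** Let $c_1=2^{-18}/(5\cdot30^4)$. By (8), the hypothesis on $\lambda$ implies
$$\lambda\le2^{-18}r^2b/\tau_1^4.$$
Since $\gamma_0\le2/b^2$ and $r\le b$, it follows that $\lambda\gamma_0^2\le1$.

Every slot $j$ of level $l$ satisfies $\gamma_j\tau_l^2\le\tau_1^2/r$. For $l=1$ this holds with equality. For $l\ge2$, inequality (7) and $\tau_l\ge l$ give $\gamma_j\tau_l^2\le l^2/(r\tau_l^2)\le1/r$.

Take $p_j=512\tau_l^2$ and write $x=b/\tau_l^2$. Then
$$\delta_j\le2\sqrt b\,2^{-x/128},\qquad|G_j|^{1/p_j}\le2^{x/512},\qquad e^{p_j\lambda\gamma_j^2/2}\le e^{x/1024}\le2^{x/512}.$$
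The product of these three bounds is $2\sqrt b\,2^{-x/256}$. Hence the left side of (C3) is at most $22\,b^{3/2}\,2^{-b/(256T^2)}$, which is at most $1/2$ for large $b$. ∎

### A.3 Proof of Theorem 4.1

The last assertion holds because $(Q^{-1})_{jj}\le1/\sigma_{\min}(Q)$. Also $(Q^{-1})_{jj}\ge1/Q_{jj}\ge1$, so $U\ge1$ and $n_1\le2U$. Every round costs at most $2$, so the regret is at most $2n$. This settles the case $n_1=n$, and we may assume $n_1=\lceil U\rceil$.

**Step 1: concentration of one coordinate.** We have $\mathbb EX_{tj}=\theta_j$ and
$$\mathbb EX_{tj}^2=\mathbb E\big[(Q^{-1}A_t)_j^2(\langle A_t,\theta\rangle^2+1)\big]\le2H^2.$$
Let $X'_{tj}$ be the clipped value. Since $|X'_{tj}-X_{tj}|\le X_{tj}^2/B$, its mean is within $2H^2/B$ of $\theta_j$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\exp(\pm X'_{tj}/B)\le\exp(\pm\theta_j/B+4H^2/B^2).$$
The parameters satisfy $n_1/B=L/\alpha$ and $2H^2n_1/B^2=L$. By independence,
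$$\mathbb E\exp\big(\pm L(\bar X_j-\theta_j)/\alpha\big)\le e^{2L}.$$
The inequality $y_+\le e^{y-1}$ now yields
$$\mathbb E\big(|\bar X_j-\theta_j|-3\alpha\big)_+\le\frac{2\alpha}{eL}\,e^{-L}\le\frac{\alpha s}d.$$

**Step 2: estimation error and regret.** Soft thresholding satisfies
$$|\hat\theta_j-\theta_j|\le6\alpha\mathbf 1\{\theta_j\ne0\}+\big(|\bar X_j-\theta_j|-3\alpha\big)_+.$$
Summing over $j$ gives $\mathbb E\|\hat\theta-\theta\|_1\le7s\alpha$. The committed action has gap at most $2\|\hat\theta-\theta\|_1$. Since $n_1\ge U$, we have $ns\alpha\le\sqrt2\,U$. Therefore
$$R_\theta(n)\le2n_1+14ns\alpha\le(4+14\sqrt2)U\le24U.\qquad∎$$

## B Supporting lemmas

In the first two lemmas the policy is fixed, and rewards have independent standard Gaussian noise. Means may depend on the past and on the current action.

**Lemma B.1 (change of measure).** *Let $\mathbb P$ and $\mathbb Q$ be the laws of the history in two environments whose means in round $t$ differ by $\mu_t$. If $\sum_t\mu_t^2\le\Lambda$ along every history, then $\mathbb P(\mathcal D)^2\le e^\Lambda\,\mathbb Q(\mathcal D)$ for every event $\mathcal D$.*

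*Proof.* Let $\xi_t$ be $Y_t$ minus its conditional mean under $\mathbb Q$. The likelihood ratio is $Z=\exp\sum_t(\mu_t\xi_t-\mu_t^2/2)$, and
$$Z^2\le e^\Lambda\exp\sum_t(2\mu_t\xi_t-2\mu_t^2).$$
The last exponential has mean one under $\mathbb Q$. Apply Cauchy–Schwarz to $\mathbb P(\mathcal D)=\mathbb E_{\mathbb Q}[Z\mathbf 1_{\mathcal D}]$. ∎

**Lemma B.2 (small bias defeats adaptive noisy parities).** *Let $G$ be a finite $\mathbb F_2$-vector space, and let $g,\mu:\mathcal A\to\mathbb R$ and $z:\mathcal A\to G$. For $v\in G$, let $\mathbb P_v$ be the law of the history when*
$$Y_t=g(A_t)+\mu(A_t)\chi_{z(A_t)}(v)+\eta_t.$$
*For nonempty $S\subset G$, write $\mathbb P_S=|S|^{-1}\sum_{v\in S}\mathbb P_v$. If $\sum_t\mu(A_t)^2\le\Lambda$ along every history, then for every even $p\ge2$,*
$$\operatorname{TV}(\mathbb P_S,\mathbb P_G)\le\tfrac12\operatorname{bias}(S)\,|G|^{1/p}\,e^{p\Lambda/2}.$$

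*Proof.* Write $\mu_t=\mu(A_t)$, $z_t=z(A_t)$ and $\xi_t=Y_t-g(A_t)$. All expectations are under the law $\mathbb Q$ of the environment with mean function $g$. Under $\mathbb Q$, each $\xi_t$ is standard Gaussian given the past and $A_t$. The likelihood ratio of $\mathbb P_v$ to $\mathbb Q$ after $t$ rounds is
$$Z_t(v)=\prod_{i\le t}\exp\big(\mu_i\chi_{z_i}(v)\xi_i-\mu_i^2/2\big).$$
For $y\in G$, define
$$F_t(y)=\sum_{v\in G}\Big(\frac{\mathbf 1\{v\in S\}}{|S|}-\frac1{|G|}\Big)\chi_y(v)Z_t(v),\qquad\|F_t\|_p^p=\sum_{y\in G}F_t(y)^p.$$
Then $\operatorname{TV}(\mathbb P_S,\mathbb P_G)=\frac12\mathbb E|F_n(0)|$ and $\|F_0\|_p^p\le|G|\operatorname{bias}(S)^p$.

Characters take the values $\pm1$ and satisfy $\chi_y\chi_{z_t}=\chi_{y+z_t}$. Hence
$$F_t(y)=e^{-\mu_t^2/2}\big(F_{t-1}(y)\cosh(\mu_t\xi_t)+F_{t-1}(y+z_t)\sinh(\mu_t\xi_t)\big).$$
Let $\mathbb E_t$ denote expectation given the past and $A_t$, and put
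$$\omega_i=\binom pi\,\mathbb E_t\big[\cosh^{p-i}(\mu_t\xi_t)\sinh^i(\mu_t\xi_t)\big],\qquad0\le i\le p.$$
By symmetry, $\omega_i=0$ for odd $i$. For even $i$, $\omega_i\ge0$. Also $\sum_i\omega_i=\mathbb E_te^{p\mu_t\xi_t}=e^{p^2\mu_t^2/2}$. Expanding the $p$-th power and applying Hölder's inequality to each sum over $y$,
$$\mathbb E_t\|F_t\|_p^p\le\sum_{i=0}^p\omega_i\sum_{y\in G}F_{t-1}(y)^{p-i}F_{t-1}(y+z_t)^i\le e^{p^2\mu_t^2/2}\|F_{t-1}\|_p^p.$$
So $\|F_t\|_p^p\exp\big(-\frac{p^2}2\sum_{i\le t}\mu_i^2\big)$ is a nonnegative supermartingale. Consequently,
$$\big(\mathbb E|F_n(0)|\big)^p\le\mathbb E\|F_n\|_p^p\le e^{p^2\Lambda/2}\,|G|\operatorname{bias}(S)^p.\qquad∎$$

**Lemma B.3 (partition into small-bias sets).** *Let $\beta,\beta'\ge1$ be integers with $\beta+\beta'\le b$. Then $\mathbb F_2^\beta\times\mathbb F_2^{\beta'}$ has a partition into sets $S_y$, indexed by $y\in\mathbb F_2^{\beta'}$, each of bias at most $2\sqrt b\,2^{-\beta/2}$.*

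*Proof.* Let $f:\mathbb F_2^\beta\to\mathbb F_2^{\beta'}$ be uniformly random, and put $S_y=\{(x,f(x)+y):x\in\mathbb F_2^\beta\}$. These sets form a partition. They are translates of $S_0$, so they all have the same bias.

Consider a nonzero frequency $(z,z')$. If $z'=0$, the character averages to zero on $S_0$. Otherwise its values on $S_0$ are $2^\beta$ independent uniform signs. By Hoeffding's inequality, their average exceeds $2\sqrt b\,2^{-\beta/2}$ in absolute value with probability at most $2e^{-2b}$. There are at most $2^b$ frequencies, and $2^{b+1}e^{-2b}<1$. So some $f$ has the required property. ∎
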